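# The Price of Nested Compression: Successive Refinement Meets Singular Learning Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits it takes to store a model in one file whose prefixes serve every loss tolerance $\epsilon$. We work near a minimum of an analytic loss, as $\epsilon\to0$, with a decoder that must handle almost every affine change of coordinates. A single tolerance then costs $\lambda\log(1/\epsilon)$ bits to leading order, where $\lambda$ is the local learning coefficient (LLC). We determine exactly when a nested file can keep this rate. If the Hessian is nonzero, it can if and only if $\lambda=c/2$, where $c$ is the codimension of the set of minima. If the Hessian has rank at least $c/2$, the best nested rate is exactly $c/2$, whatever the LLC. Nesting never costs more than a factor of $4$, and we construct families of polynomial losses showing that this constant is sharp.

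## 1 Introduction

A basic question about a trained model is how many bits it takes to write down. Urdshals et al. (2025) answer it with singular learning theory (SLT). They construct a two-part code with redundancy $\lambda\log n$ to leading order. They then argue informally that quantizing the weights to excess loss $\epsilon$ should take $\lambda\log(1/\epsilon)$ bits in total. Both statements rest on the fact that the $\epsilon$-sublevel set has volume about $\epsilon^\lambda$, so that degenerate minima are cheap to describe.

Their code is rebuilt for each tolerance. The simplest form of quantization does more: we store the weights once and drop low-order bits as the tolerance allows. It is natural to ask whether the LLC rate can be achieved by such a *nested* file, if we allow any format at all.

In general it cannot. Consider the loss $x^2+y^4$, with $\lambda=3/4$, in a position and orientation unknown to the decoder. Its sublevel set is a needle of width $\epsilon^{1/2}$ and length $\epsilon^{1/4}$, and naming one point of the needle costs $\frac34\log(1/\epsilon)$ bits. A nested file must follow the needle as it shrinks. If it heads straight for the centre, it pays $\log(1/\epsilon)$ bits. If it moves along the needle, two of its outputs reveal the needle's direction to accuracy $\epsilon^{1/4}$, and the total is again $\log(1/\epsilon)$. We turn this observation into a lower bound for every analytic singularity.

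**Contributions.** Our results are asymptotic in $\epsilon$ at fixed dimension.

- **We classify the singularities at which the LLC rate can be nested** (Theorems 1 and 2). In almost every affine coordinate system, this is possible exactly when $\lambda$ equals an elementary invariant $\lambda_{\mathrm{iso}}$, defined by dimensions and orders of vanishing alone. Otherwise an explicit fraction of the gap between them is lost.
- **We find the exact nested rate when the Hessian has large rank** (Corollary 1). In the same setting, if the rank is at least half the codimension of the minima, then the whole gap is lost.
- **We find the worst-case price of nesting** (Theorems 1 and 3). It is a factor of $4$, or $e$ for the rate averaged over scales. The lower bound holds for almost every member of an explicit polynomial family.

The lower bounds concern decoders that lack information about the data. They do not contradict the redundancy theorem of Urdshals et al., in whose setting nesting turns out to be free (Section 3.5).

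## 2 Related Work

**Singular description length.** The learning coefficient is due to Watanabe (2009), and its local version to Lau et al. (2024). Building on Urdshals et al., Troiani and Murfet (2026) construct one monotone machine that reproduces the Bayesian evidence at every sample size, using nested cells of parameter space. Their result bounds the code length of the data from above. We bound the length of a weight file from below.

**Successive refinement.** Equitz and Cover (1991) characterize the memoryless sources for which nesting is free. Under squared error, the loss is at most half a bit per sample (Lastras and Berger, 2001). For singular losses we find a loss proportional to $\log(1/\epsilon)$. Nested weight formats are used in practice by Park et al. (2024) and Nair et al. (2025).

**Decoders that do not know the loss.** Martinian et al. (2008) study distortion measures known only to the encoder. Harbuzova et al. (2026) show that, for high-dimensional Gaussian weights, one codebook is within $0.11$ bit per weight of optimal for every quadratic distortion. Their codebook serves a single rate. Our single-tolerance baseline uses the same standard device of a random codebook, as do Havasi et al. (2019).

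**Online bidding.** The constants $4$ and $e$, and the geometric schedules attaining them, come from online bidding (Chrobak et al., 2008). The new step in Theorem 3 is a singularity that forces every decoder to solve that problem.

## 3 Theory: Nested Codes for Singular Losses

### 3.1 Setup

We write $\log$ for the base-2 logarithm and put $t=\log(1/\epsilon)$. Let $w^*\in\mathbb R^d$ be a local minimum of a population loss $\mathcal L$, and let $K=\mathcal L-\mathcal L(w^*)$. We assume that $K$ is real analytic and not identically zero near $w^*$. Its domain is a closed ball $W$ about $w^*$, small enough for Appendix A.1. The sublevel sets $S_t=\{x\in W:K(x)\le2^{-t}\}$ satisfy

$$\operatorname{Vol}(S_t)=2^{-\lambda t+O(\log t)}.\tag{1}$$

**Definition 1.** A *decoder* is any map $D:\{0,1\}^*\to\mathbb R^d$, and a *file* is an infinite binary sequence $\omega$. Given a loss $F$, regarded as infinite outside its domain, put

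$$\ell_\omega(t)=\min\{n:F(D(\omega_{1:n}))\le2^{-t}\}.$$

The *nested rate* and the *mean nested rate* are

$$\Lambda(D,F)=\inf_\omega\limsup_{t\to\infty}\frac{\ell_\omega(t)}t,\qquad
\bar\Lambda(D,F)=\inf_\omega\limsup_{T\to\infty}\frac1{\ln T}\int_1^T\frac{\ell_\omega(t)}t\,\frac{dt}t.$$

The file is chosen with full knowledge of $F$, and there is no limit on computation.

For one fixed loss, a decoder can simply output $w^*$. A lower bound must therefore concern most members of a family, as in Rissanen (1984). We use the family $K_g=K\circ g$, where $g(w)=Aw+b$ is invertible and the domain is $g^{-1}(W)$. All its members have the same LLC. "Almost every $g$" refers to Lebesgue measure on $(A,b)$.

**Definition 2.** Let $\mu^*$ be the order of vanishing of $K$ at $w^*$. For $1\le\mu\le\mu^*$, let $Z_\mu$ be the set where $K$ vanishes to order at least $\mu$, and let $c_\mu$ be its local codimension at $w^*$. The *isotropic coefficient* is

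$$\lambda_{\mathrm{iso}}=\min_{1\le\mu\le\mu^*}\frac{c_\mu}\mu.$$

Write $c=c_1$ for the codimension of the minima and $r$ for the rank of the Hessian at $w^*$. Put $\kappa=r/2$ if $r\ge1$, and $\kappa=1/\mu^*$ otherwise. Appendix A.2 shows that

$$0<\kappa\le\lambda\le\lambda_{\mathrm{iso}}.\tag{2}$$

Since $K\ge0$, we have $Z_1=Z_2$. Hence if $r\ge1$, then $\mu^*=2$ and $\lambda_{\mathrm{iso}}=c/2$. This is the classical count of half a unit per identifiable parameter.

### 3.2 Achievable rates

**Theorem 1.** *For each $d$ there is a decoder $D_0$ such that, for every $K$ as above and every $g$:*

1. *for each $t\ge2$, some string of length at most $\lambda t+O(\log t)$ decodes to a point with $K_g\le2^{-t}$;*
2. *$\Lambda(D_0,K_g)\le\min\{\lambda_{\mathrm{iso}},4\lambda\}$ and $\bar\Lambda(D_0,K_g)\le e\lambda$.*

*Proof.* The first bit selects one of two modes. The output on an incomplete header is arbitrary.

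In the first mode, the decoder reads a list of self-delimiting integers. It outputs the point $\xi_i$ of the codebook in Lemma 4, where $i$ is the last complete integer. Encoding $i$ takes $\log i+O(\log\log(i+2))$ bits, so Lemma 4 gives part 1.

Now list codewords for $t=\alpha,\alpha^2,\dots$, where $\alpha\ge2$. For $\alpha^{i-1}<t\le\alpha^i$ we get

$$\ell_\omega(t)\le(\lambda+o(1))\frac{\alpha^{i+1}}{\alpha-1}.$$

Taking $\alpha=2$ gives rate at most $4\lambda$. The integral of $\ell_\omega(t)/t^2$ over this interval is at most $(\lambda+o(1))\alpha$, so $\alpha=e$ gives mean rate at most $e\lambda$.

For the second mode, take $\mu$ attaining $\lambda_{\mathrm{iso}}$. The set $g^{-1}(Z_\mu)$ contains a submanifold of codimension $c_\mu$ in the interior of the domain. Locally it is a graph over $d-c_\mu$ of the coordinates, so it contains a point $w^\circ$ at which those coordinates are rational. A header specifies them, their positions, and the integer parts of the other coordinates. The file then interleaves the binary digits of the other $c_\mu$ coordinates. After $c_\mu n+O(1)$ bits, the output is within $O(2^{-n})$ of $w^\circ$. By Taylor's theorem its loss is $O(2^{-\mu n})$, so the rate is at most $c_\mu/\mu$. ∎

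### 3.3 A lower bound for every singularity

Define

$$\theta=\begin{cases}1&\text{if }\lambda_{\mathrm{iso}}\le2\kappa,\\[2pt] \kappa/(\lambda_{\mathrm{iso}}-\kappa)&\text{otherwise,}\end{cases}$$

so that $0<\theta\le1$.

**Theorem 2.** *Fix $K$ as above and any decoder $D$, which may depend on $K$. For almost every $g$:*

1. *every string that decodes to a point with $K_g\le2^{-t}$ has length at least $\lambda t-O(\log t)$;*
2. *$\Lambda(D,K_g)\ge\lambda+\theta\,(\lambda_{\mathrm{iso}}-\lambda)$.*

The proof measures the steps between successive outputs. Short steps locate a minimum accurately, while long steps reveal the orientation of the sublevel set.

*Proof.* It suffices to treat $g$ in a fixed bounded box. We write $|E|$ for the measure of a subset $E$ of this box.

**Step 1: a countable list of targets.** Lemma 2 attaches to each zero of $K$ in $W$, of order $\mu$, a ball $U$ and an integer $\nu$ with $\nu/\mu\ge\kappa$. For each $\mu$, choose countably many of these balls whose interiors cover the zeros of order exactly $\mu$. For such a ball and a rational $\tau'\in(0,1)$, put

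$$P_t=\{x\in S_t\cap U:\operatorname{dist}(x,Z_\mu\cap W)\le\rho\},\qquad\rho=2^{-\tau't/\mu}.$$

By Appendix A.1, $P_t$ is covered by $O(\rho^{c_\mu-d})$ balls of radius $2\rho$. By Lemma 2, each meets $P_t$ in volume $O(\rho^{d}\,2^{-(1-\tau')\nu t/\mu})$. Combining this with (1) gives

$$\operatorname{Vol}(P_t)\le2^{-\psi(\tau')t+o(t)},\qquad\psi(\tau)=\max\{\lambda,\ \tau\lambda_{\mathrm{iso}}+(1-\tau)\kappa\}.\tag{3}$$

We add to the list the sequence $P_t=S_t$, with $U=W$ and the values of $\mu,\nu$ belonging to $w^*$. It satisfies (3) with $\tau'=0$, because $\psi(0)=\lambda$.

For each sequence in the list, define the events

$$E(w,w',t)=\{g:g(w)\in P_t\text{ and }g(w')\in P_t\}.$$

Lemma 3 gives

$$|E(w,w',t)|\le C\operatorname{Vol}(P_t)\min\left\{1,\left(\frac{2^{-t/\mu}}{\|w-w'\|}\right)^{\nu}\right\}.\tag{4}$$

Apply Lemma 1 to each of these countably many families. Fix an invertible $g$ outside all the resulting null sets. Part 1 follows from (1) on taking $P_t=S_t$ and $w=w'$.

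**Step 2: the step length of a file.** Let $\omega$ be any file with $a=\limsup_t\ell_\omega(t)/t<\infty$. For integer $t$, let $w_t$ be the output after $\ell_\omega(t)$ bits, and put $x_t=g(w_t)\in S_t$. Both $w_t$ and $w_{t+1}$ are decoded from prefixes of one string of length at most $(a+o(1))t$. By Lemma 1, for each sequence in the list,

$$x_t,x_{t+1}\in P_t\quad\Longrightarrow\quad|E(w_t,w_{t+1},t)|\ge2^{-at-o(t)}.\tag{5}$$

The $w_t$ are bounded, so we may define

$$\sigma=\liminf_{t\to\infty}\frac1t\log\frac1{\|w_{t+1}-w_t\|}\in[0,\infty].$$

We claim that, for some $\tau\in[0,1]$,

$$a\ge\psi(\tau)+(1-\tau)\kappa.\tag{6}$$

Suppose first that $\sigma=0$, and use $P_t=S_t$. Along a subsequence, $\|w_{t+1}-w_t\|=2^{-o(t)}$. There the right side of (4) is at most $2^{-(\lambda+\kappa)t+o(t)}$. By (5), the claim holds with $\tau=0$.

Now suppose that $\sigma>0$. Summing the steps shows that $x_t$ converges to a zero $x_\infty\in W$. Moreover, for each $0<\sigma'<\sigma$ we have $\|x_t-x_\infty\|\le2^{-\sigma't}$ for all large $t$. Let $\mu$ be the order of $K$ at $x_\infty$. Take a listed ball $U$ for this order with $x_\infty$ in its interior, and put $\tau=\min\{1,\mu\sigma\}$.

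For every rational $\tau'\in(0,\tau)$, the corresponding set $P_t$ contains $x_t$ and $x_{t+1}$ for all large $t$. If $\tau<1$, then $\|w_{t+1}-w_t\|=2^{-\tau t/\mu+o(t)}$ along a subsequence. There the minimum in (4) is at most $2^{-(1-\tau)\kappa t+o(t)}$. If $\tau=1$, this bound is trivial. In either case, (3)–(5) give $a\ge\psi(\tau')+(1-\tau)\kappa$. Letting $\tau'\uparrow\tau$ proves (6).

**Step 3: eliminating $\tau$.** With $u=1-\tau$, inequality (6) says that

$$a\ge\lambda+u\kappa\qquad\text{and}\qquad a\ge\lambda_{\mathrm{iso}}-u(\lambda_{\mathrm{iso}}-2\kappa).$$

If $\lambda_{\mathrm{iso}}\le2\kappa$, the second inequality gives $a\ge\lambda_{\mathrm{iso}}$. Otherwise, average the two with weights $1-\theta$ and $\theta$. The coefficient of $u$ is $\kappa-\theta(\lambda_{\mathrm{iso}}-\kappa)=0$, which leaves $a\ge(1-\theta)\lambda+\theta\lambda_{\mathrm{iso}}$. ∎

Call a rate $a$ *attainable* for $K$ if some decoder has $\Lambda(D,K_g)\le a$ for almost every $g$.

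**Corollary 1.** *The rate $\lambda$ is attainable if and only if $\lambda=\lambda_{\mathrm{iso}}$. If the Hessian has rank $r\ge1$, then:*

1. *$\lambda$ is attainable if and only if $\lambda=c/2$;*
2. *if $2r\ge c$, the least attainable rate is exactly $c/2$;*
3. *if $2r<c$, every attainable rate is at least $\lambda+\frac r{c-r}\left(\frac c2-\lambda\right)$, which is at least $r$.*

*Proof.* Combine Theorems 1 and 2. For $r\ge1$, substitute $\kappa=r/2$ and $\lambda_{\mathrm{iso}}=c/2$. The last inequality uses $\lambda\ge r/2$. ∎

### 3.4 The worst case

The schedule behind the bound $4\lambda$ discards everything it has sent each time it restarts. On some singularities, essentially nothing better is possible.

**Theorem 3.** *For every $\eta>0$ there is a family of non-negative polynomials $K_f$ on some $\mathbb R^d$, indexed by $f$ in a Euclidean space, each with a single zero and the same LLC $\lambda$, such that for every decoder $D$ and almost every $f$,*

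$$\Lambda(D,K_f)\ge(4-\eta)\lambda,\qquad\bar\Lambda(D,K_f)\ge(e-\eta)\lambda.$$

The low-loss region will be a thin funnel around an unknown curve $f$. Each move down the funnel reveals a new value of $f$, almost independent of the earlier ones.

*Proof.* **The losses.** Take a large integer $N$, and set $\delta=1/N$, $M=N^2$ and $p=N^3$. Choose an integer $J$ with $(1+\delta)^{-J}\le\delta$, and put $j=NJ$. For a polynomial curve $f:\mathbb R\to\mathbb R^p$ of degree less than $J$, define

$$K_f(z,y)=\left(\|y-f(z)\|^2-z^{2j}\right)^2+z^{4Mj},\qquad(z,y)\in\mathbb R\times\mathbb R^p.$$

Its only zero is $(0,f(0))$. If $K_f\le2^{-4Mt}$, then

$$|z|^j\le2^{-t},\qquad\bigl|\,\|y-f(z)\|^2-z^{2j}\bigr|\le2^{-2Mt}.\tag{7}$$

Conversely, (7) implies $K_f\le2\cdot2^{-4Mt}$. For fixed $z$, the second condition defines a set of volume comparable to $2^{-2Mt}(z^{2j}+2^{-2Mt})^{p/2-1}$. Integrating over $|z|\le2^{-t/j}$ gives

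$$4M\lambda=p+2M-2+1/j\le(1+2\delta)p.\tag{8}$$

**Two costs.** Restrict the coefficients of $f$ to a bounded box. For a fixed point $(z,y)$ and an integer $h\ge1$, the event

$$\|y-f(z)\|\le2^{1-h}\tag{9}$$

has measure $O(2^{-ph})$. To see this, integrate over the constant coefficient first.

Next fix $k\le J$ points $(z_a,y_a)$ with $|z_1|\le1$ and $0<|z_{a+1}|\le|z_a|/2$, where also $z_1\neq0$. Write $\beta_a=j\log(1/|z_a|)$, and consider the event

$$\|y_a-f(z_a)\|\le2|z_a|^j\quad\text{for }a=1,\dots,k.\tag{10}$$

Hold the coefficients of degree at least $k$ fixed. In each of the $p$ coordinates, the map from the remaining coefficients to the values at $z_1,\dots,z_k$ has a Vandermonde determinant of absolute value

$$\prod_{a<b}|z_a-z_b|\ge\prod_a(|z_a|/2)^J.$$

The measure of (10) is therefore at most

$$C\prod_a|z_a|^{(j-J)p}=C\,2^{-(1-\delta)p\sum_a\beta_a}.$$

By Lemma 1, almost every $f$ has the following two properties, once $h$ and $\sum_a\beta_a$ exceed a constant depending on $f$.

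- **(A)** A string that decodes to a point satisfying (9) has length at least $(1-2\delta)ph$.
- **(B)** A string whose prefixes decode to $k\le J$ points as in (10) has length at least $(1-2\delta)p\sum_a\beta_a$.

**Extracting bids.** Fix such an $f$ and a file $\omega$. We may assume that $L(t)=\ell_\omega(4Mt)$ is always finite. Start from a large $t_1\ge j/\delta$. Given $t_i$, let $(z_i,y_i)$ be the output after $L(t_i)$ bits. By (7),

$$\|y_i-f(z_i)\|\le|z_i|^j+2^{-Mt_i}.$$

There are two cases.

- If $|z_i|^j\ge2^{-Mt_i}$, call $i$ a *shell step* and put $\beta_i=j\log(1/|z_i|)\ge t_i$. The point satisfies the inequality in (10).
- Otherwise, call $i$ a *core step* and put $\beta_i=t_i$. The point satisfies (9) with $h=\lfloor Mt_i\rfloor$.

In both cases set $t_{i+1}=(1+\delta)\beta_i$. Then $\beta_{i+1}\ge(1+\delta)\beta_i\ge\beta_i+j$. In particular, $|z_i|$ at least halves from one shell step to the next.

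Fix $i$. Let $\Sigma_{\rm shell}$ and $\Sigma_{\rm core}$ be the sums of $\beta_a$ over the steps $a\le i$ of each kind. Since $(1+\delta)^{-J}\le\delta$, the last $J$ shell steps (or all of them, if there are fewer) contribute at least $(1-\delta)\Sigma_{\rm shell}$. Property (B) gives

$$L(t_i)\ge(1-2\delta)(1-\delta)\,p\,\Sigma_{\rm shell}.$$

If there is a core step, let $a\le i$ be the last one. Then $\Sigma_{\rm core}\le(N+1)t_a$, and (A) gives $L(t_i)\ge(1-2\delta)p\lfloor N^2t_a\rfloor$. Hence $p\,\Sigma_{\rm core}\le O(\delta)L(t_i)$, with an absolute implied constant.

We have $t_2+\dots+t_{i+1}=(1+\delta)(\Sigma_{\rm shell}+\Sigma_{\rm core})$. Writing $T_i=4Mt_i$ and using (8), we conclude that

$$\ell_\omega(T_i)\ge(1-O(\delta))\,\lambda\,(T_2+\dots+T_{i+1})\qquad\text{for every }i.$$

Lemma 5 now gives both bounds when $N$ is large enough. ∎

### 3.5 Relation to compressibility

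Truncating the binary expansions of a stored weight vector is a nested scheme, even if different weights are truncated at different fixed rates. By Theorem 2, whenever $\lambda<\lambda_{\mathrm{iso}}$ it exceeds the bit budget proposed in Section 3.3 of Urdshals et al. by a constant factor. This happens in almost every coordinate system, along a sequence of tolerances tending to zero. No other nested format removes the excess.

The unknown $g$ or $f$ can be read as unknown data, with the architecture fixed and public. Proposition 1 realizes our polynomial families in two ways:

- in one realizable regression model, whose input varies with the task;
- in one analytic model on a finite alphabet, with data distributions that need not be realizable.

Some such departure from the setting of their redundancy theorem is necessary. For a known unconditional model on a finite alphabet, with probabilities bounded below and realizable data, Proposition 2 gives a nested code of rate at most $\lambda$. There the decoder can refine the distribution itself and recover weights from it.

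## 4 Examples

Rates in this section are attainable rates in the sense of Corollary 1.

**Where nesting is free.** Regular minima and smooth quadratic valleys have $\lambda=c/2$. A monomial $\prod_ix_i^{2k_i}$ has $\lambda=1/(2\max_ik_i)$ and vanishes to order $2\max_ik_i$ on a hyperplane. In all these cases $\lambda=\lambda_{\mathrm{iso}}$. They include the four landscapes in Figure 1 of Urdshals et al.

**One flat direction.** For $x^2+y^{2k}$ with $k\ge2$, we have $\lambda=\frac12+\frac1{2k}$, $r=1$ and $c=2$. The least nested rate is $1$ for every $k$, the same as for $x^2+y^2$.

**A redundant neuron.** Fit $\langle a_1,x\rangle^2+\langle a_2,x\rangle^2$ to the target $x_1^2$ in mean square, with standard Gaussian inputs in $\mathbb R^n$ and $n\ge2$. With $V=(a_1\ a_2)$, the loss is comparable to $\|VV^\top-e_1e_1^\top\|_F^2$. Near a minimum, write the first row of $V$ as $(1+u_1)\zeta$, with $\zeta$ a unit vector in the plane. Write the other rows as $u_i\zeta+v_i\zeta^\perp$. The entries of $VV^\top-e_1e_1^\top$ are then

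$$2u_1+u_1^2,\qquad(1+u_1)u_i,\qquad u_iu_k+v_iv_k\qquad(i,k\ge2).$$

So the loss is comparable to $\|u\|^2+\|v\|^4$, with $r=n$ and $c=2n-1$. The LLC is $(3n-1)/4$, while the least nested rate is $n-\frac12$.

**The threshold $2r\ge c$ is sharp.** Take $\|u\|^2+\|v\|^{2k}$ with $u\in\mathbb R^r$ and $v\in\mathbb R^{c-r}$. Proposition 3 gives attainable rates tending to $r$ as $k\to\infty$. Thus whenever $2r<c$, there are losses with nested rate below $c/2$. The bound $r$ in Corollary 1 is the best possible in terms of $r$ and $c$ alone.

## 5 Conclusion

For a decoder that does not know the coordinates of the loss, the LLC is the exact rate for meeting one tolerance. It remains the rate for meeting all tolerances with one file precisely when it equals $\lambda_{\mathrm{iso}}$. Any further saving that SLT detects is partly lost, and it is entirely lost when $2r\ge c$.

We have not determined the nested rate when $\lambda<\lambda_{\mathrm{iso}}$ and $\lambda_{\mathrm{iso}}>2\kappa$. Our results also make no prediction for the Pythia experiments of Urdshals et al., which use a moderate tolerance and retune the quantizer at each bit width.

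## Appendix A: Supporting Results

Section A.1 lists the standard facts we use. Section A.2 proves the lemmas behind Theorems 1–3. Section A.3 proves the propositions quoted in Sections 3.5 and 4.

### A.1 Assumptions

Every sufficiently small closed ball $W$ about $w^*$ has the following properties, which we assume.

**Volume.** The function $K$ is analytic and non-negative on a neighbourhood of $W$. Equation (1) holds for $W$ and for every smaller neighbourhood of $w^*$ (Watanabe, 2009; Lau et al., 2024).

**Dimension.** For each $\mu\le\mu^*$, the compact semianalytic set $Z_\mu\cap W$ has dimension $d-c_\mu$. It contains an analytic submanifold of that dimension in the interior of $W$ (Bierstone and Milman, 1988). For $\rho\le1$, it can be covered by $O(\rho^{c_\mu-d})$ balls of radius $\rho$ (Yomdin and Comte, 2004).

**Semicontinuity.** Every zero in $W$ has order at most $\mu^*$ and Hessian rank at least $r$. Also, $W$ lies in the ball that Lemma 2 provides at $w^*$.

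### A.2 Lemmas

The first lemma is the usual counting argument behind almost-everywhere coding converses, applied to several prefixes at once.

**Lemma 1.** *Fix a decoder and an integer $k\ge1$. For each $\mathbf w\in(\mathbb R^d)^k$ and each integer $t\ge1$, let $E(\mathbf w,t)$ be a measurable subset of a measure space $G$. For almost every $g\in G$ there is a constant $C_g$ with the following property. If $\mathbf w$ is decoded from $k$ prefixes of a string of length $n$, and $g\in E(\mathbf w,t)$, then*

$$\log\frac1{|E(\mathbf w,t)|}\le n+(k+2)\log(n+1)+2\log t+C_g.$$

*Proof.* Strings of length $n$ yield at most $2^n(n+1)^k$ tuples. The events that violate the inequality with constant $C$ have total measure at most

$$2^{-C}\sum_{n\ge0}\sum_{t\ge1}(n+1)^{-2}t^{-2}\le3\cdot2^{-C}.$$

Let $C\to\infty$. ∎

The next lemma is a standard sublevel estimate of van der Corput type.

**Lemma 2.** *Let $x_0$ be a zero of $K$ of order $\mu$. Let $\nu$ be the Hessian rank at $x_0$ if $\mu=2$, and let $\nu=1$ otherwise. There are a closed ball $U$ about $x_0$ and a constant $C$ such that, for all $t$ and every ball $B$ of radius $\rho$,*

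$$\operatorname{Vol}\bigl(\{K\le2^{-t}\}\cap U\cap B\bigr)\le C\rho^{d-\nu}\,2^{-\nu t/\mu}.$$

*Proof.* If $\mu=2$, choose $U$, a $\nu$-dimensional subspace $H$ and $\gamma>0$ so that the Hessian restricted to $H$ is at least $\gamma I$ throughout $U$. Suppose two points of a slice $U\cap(x+H)$ have loss at most $2^{-t}$ and are at distance $\Delta$. At their midpoint, $0\le K\le2^{-t}-\gamma\Delta^2/8$. So the sublevel set in each slice has diameter $O(2^{-t/2})$.

If $\mu>2$, choose $U$, a unit vector $v$ and $\gamma>0$ with $|\partial_v^\mu K|\ge\gamma$ on $U$. Suppose the sublevel set in $U$ meets a line parallel to $v$ in measure $\Delta>0$. Then it contains $\mu+1$ points of that line spaced at least $\Delta/\mu$ apart. By the mean value theorem, the divided difference of $K$ at these points has absolute value at least $\gamma/\mu!$. By its explicit formula, it has absolute value at most $(\mu+1)2^{-t}(\mu/\Delta)^\mu$. Hence $\Delta=O(2^{-t/\mu})$.

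In both cases, integrate over the remaining $d-\nu$ directions. ∎

By semicontinuity, $\nu/\mu\ge\kappa$ at every zero in $W$, with equality at $w^*$. Taking $x_0=w^*$ and $B=W$ gives $\lambda\ge\kappa$. Also, $S_t$ contains a tube of radius comparable to $2^{-t/\mu}$ around a fixed piece of a top-dimensional submanifold of $Z_\mu$. This gives $\lambda\le c_\mu/\mu$ and proves (2).

**Lemma 3.** *Let $U,\mu,\nu$ be as in Lemma 2, and restrict the entries of $g=(A,b)$ to $[-R,R]$. There is a constant $C$ such that, for all $t$, all measurable $P\subseteq S_t\cap U$ and all $w,w'\in\mathbb R^d$,*

$$|\{g:g(w),g(w')\in P\}|\le C\operatorname{Vol}(P)\min\left\{1,\left(\frac{2^{-t/\mu}}{\|w-w'\|}\right)^{\nu}\right\}.$$

*The minimum is read as $1$ when $w=w'$.*

*Proof.* Change variables from $(A,b)$ to $(A,x)$, where $x=Aw+b$. This preserves measure, and $x$ must lie in $P$. That gives the bound $C\operatorname{Vol}(P)$.

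Now let $w'-w=hv$, with $h>0$ and $\|v\|=1$. The map $A\mapsto Av$ pushes Lebesgue measure on the box forward to a measure supported in $B(0,dR)$, with density bounded uniformly in $v$. For fixed $x$, the matrices with $x+hAv\in P$ therefore have measure at most

$$Ch^{-d}\operatorname{Vol}\bigl(P\cap B(x,dRh)\bigr)\le C'h^{-\nu}2^{-\nu t/\mu},$$

by Lemma 2. Integrate over $x\in P$. ∎

**Lemma 4.** *There is a sequence $\xi_1,\xi_2,\dots$ in $\mathbb R^d$ such that, for every $K$, $g$ and $t\ge2$, some $\xi_i$ with $\log i\le\lambda t+O(\log t)$ has $K_g(\xi_i)\le2^{-t}$. The implied constant depends on $K$ and $g$.*

*Proof.* Draw the $\xi_i$ independently from the standard Gaussian measure $\pi$. Consider all sets $E=\{w\in B:Q(w)\le0\}$ of positive measure, where $B$ is a ball with rational centre and radius and $Q$ is a rational polynomial. Let $n(E)$ be the length of a binary listing of these data.

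The first $\lceil2(n(E)+1)/\pi(E)\rceil$ points all miss $E$ with probability at most $e^{-2(n(E)+1)}$. Since $\sum_{n\ge0}2^ne^{-2(n+1)}<1$, some sequence meets every such $E$ within that many points. Fix it.

Given $K$ and $g$, choose a rational ball $B\subseteq g^{-1}(W)$ with $g^{-1}(w^*)$ in its interior, on which the Taylor series of $K_g$ converges geometrically. Truncate the series at degree $O(t)$ and round its monomial coefficients to $O(t)$ bits. This yields a rational polynomial $Q$ with $|Q-K_g|\le2^{-t-2}$ on $B$.

The set $E=B\cap\{Q\le2^{-t-1}\}$ has $n(E)=t^{O(1)}$. It contains $B\cap\{K_g\le2^{-t-2}\}$ and lies in $\{K_g\le2^{-t}\}$. By (1), $\pi(E)\ge2^{-\lambda t-O(\log t)}$, and the claim follows. ∎

The last lemma restates the online bidding lower bounds of Chrobak et al. (2008) in the form we need. They credit the argument for the first bound to Azar.

**Lemma 5.** *Let $h\ge0$ be non-decreasing, and let $1\le T_1<T_2<\cdots$ tend to infinity. If $h(T_i)\ge T_2+\dots+T_{i+1}$ for all $i$, then*

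$$\limsup_{t\to\infty}\frac{h(t)}t\ge4,\qquad\liminf_{T\to\infty}\frac1{\ln T}\int_1^T\frac{h(t)}{t^2}\,dt\ge e.$$

*Proof.* Put $s_i=T_2+\dots+T_i$ and, for $i\ge3$, $y_i=s_i/s_{i-1}>1$. If the first bound fails, there is $\alpha<4$ with $s_{i+1}\le\alpha(s_i-s_{i-1})$ for all large $i$. Then $y_{i+1}\le\alpha(1-1/y_i)\le(\alpha/4)y_i$. This forces $y_i\to0$, a contradiction.

For the second bound, note that $h(t)\ge\sum_{a:T_a\le t}T_{a+1}$. Fix $\gamma\in(0,1)$. For large $T$, the inequality $x\ge e\ln x$ gives

$$\int_1^T\frac{h(t)}{t^2}\,dt\ge(1-\gamma)\sum_{a:T_a\le\gamma T}\frac{T_{a+1}}{T_a}\ge(1-\gamma)\,e\ln\frac{\gamma T}{T_1}.$$

Divide by $\ln T$, let $T\to\infty$, and then let $\gamma\to0$. ∎

### A.3 Propositions

**Proposition 1.**

*(a) Let $K=\|\Phi\|^2$ for a polynomial map $\Phi$. There is one regression model in which every $K_g$ is the excess loss of a realizable data distribution. The same holds for the family $K_f$.*

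*(b) Fix a degree and a bounded box of parameters. There is one analytic model on a finite alphabet, with probabilities bounded below, in which every polynomial of at most that degree is a population loss, up to a positive factor and an additive constant.*

*Proof.* (a) On input $(A,b)$, let the model predict $\mathcal N(\Phi(Aw+b),\frac12I)$. Let the data have the fixed input $g$ and output $\mathcal N(0,\frac12I)$. The excess loss in nats is $K_g(w)$. Each $K_f$ is a sum of two squares, so the same construction works with the coefficients of $f$ as the input.

(b) Let $\phi_1,\dots,\phi_k$ be the monomials of at most the given degree, scaled so that $|\phi_i|\le1$ near the box. Define the analytic function $\phi_0=\operatorname{arcosh}\bigl(2k+2-\sum_{i\ge1}\cosh\phi_i\bigr)$, and set

$$p_w(i,\pm)=\frac{e^{\pm\phi_i(w)}}{4k+4},\qquad0\le i\le k.$$

These probabilities sum to $1$. Given $F=\sum_{i\ge1}a_i\phi_i$, put $a_0=0$ and $q(i,\pm)=\frac1{2k+2}\mp\gamma a_i/2$, with $\gamma>0$ small. Then $-\mathbb E_q\ln p_w=\ln(4k+4)+\gamma F(w)$. ∎

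**Proposition 2.** *Let $\{p_w\}$ be an analytic model on a finite alphabet satisfying the assumptions of Theorem 1 of Urdshals et al. In particular, its parameter space is compact and its probabilities are bounded below. There is a decoder, depending on the model, whose nested rate for the loss $D_{\rm KL}(q\|p_w)$ is at most the learning coefficient $\lambda(q)$, for every realizable $q$.*

*Proof.* Let $k$ be the alphabet size, and let $\pi$ be the law of $p_w\in\mathbb R^k$ for uniform $w$. Let $Q_i$ be the half-open dyadic cube of side $2^{-i^2}$ containing $q$. Write $Q^+$ for the concentric half-open cube with three times the side of $Q$.

As $Q$ ranges over the next-level subcubes of $Q_i$, the sets $Q^+$ lie in $Q_i^+$ and overlap at most $3^k$ times. So the weights $\pi(Q^+)/(3^k\pi(Q_i^+))$ sum to at most $1$ and define a prefix code for $Q_{i+1}$. The lengths telescope, and reaching $Q_i$ takes at most $\log(1/\pi(Q_i^+))+O(i)$ bits.

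On this model, the divergence is comparable to squared Euclidean distance (Urdshals et al., Lemma 1). Since $Q_i^+$ contains the open ball of radius $2^{-i^2}$ about $q$, the volume law bounds the length by $2\lambda(q)i^2+O(i)$. The decoder outputs a fixed $w$ with $p_w\in Q_i$, whose loss is $O(2^{-2i^2})$. The result follows because $(i+1)^2/i^2\to1$. ∎

**Proposition 3.** *Let $K=\|u\|^2+\|v\|^{2k}$ on $\mathbb R^r\times\mathbb R^s$, with $r,s\ge1$ and $k\ge2$. Some decoder $D$ satisfies, for every $g$,*

$$\Lambda(D,K_g)\le\frac r2+\left(\sqrt{\frac r2}+\sqrt{\frac s{2k}}\right)^2.$$

*Proof.* Write $g(w)=(u(w),v(w))$. A header names a large integer $C$ and a set $I$ of $r$ coordinates on which the linear part of $u$ is invertible. Fix $\alpha>1$. Round $i$ of the file has two parts.

First, extend the binary expansions of the other $s$ coordinates of the minimizer to $\lceil\alpha^i/2k\rceil+C$ digits. Second, with those truncated values held fixed, solve $u(w)=0$ for $w_I$. Send this solution afresh, with its digits interleaved, to $\lceil\alpha^i/2\rceil+C$ digits.

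Let $\alpha^{i-1}<t\le\alpha^i$. After $\lceil t/2\rceil+C$ digits of each coordinate of $w_I$ in round $i$, we have $\|u\|=O(2^{-t/2-C})$ and $\|v\|=O(2^{-t/2k-C})$. For large $C$ the loss is then at most $2^{-t}$. Adding the earlier rounds gives

$$\frac{\ell_\omega(t)}t\le\frac{s\alpha}{2k}+\frac r2\cdot\frac\alpha{\alpha-1}+\frac r2+o(1).$$

Take $\alpha=1+\sqrt{rk/s}$. ∎
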